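# HORCO on First-Order Terms: from RPO to Ordinal Diagrams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blanqui showed that the least fixpoint of the computability closure is the recursive path ordering (RPO) on first-order terms, and that it gives an ordering, HORCO, on λ-terms. We determine exactly which many-sorted first-order rules HORCO orients when auxiliary higher-order symbols are allowed and accessibility is stratified by levels on base types. With one sort, the answer is RPO. In general, it is a sorted form of Takeuti's ordering of ordinal diagrams, decidable in polynomial time for finite signatures. For total precedences and lexicographic statuses, this cannot be improved: once suitable auxiliary symbols are present, no well-founded extension of HORCO stable by context orients more ground first-order rules. With two sorts, HORCO already orients a finite first-order system whose derivation lengths outgrow every provably recursive function of Peano arithmetic. With arbitrarily many sorts, the sharp bound is given by $\Pi^1_1\text{-CA}_0$.

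**Keywords:** termination, path ordering, computability closure, ordinal diagrams.

## 1 Introduction

Our subject is the power of termination orderings for β-reduction combined with rewriting, and more precisely what they prove about *first-order* rules. Higher-order path orderings are designed to treat such rules as Dershowitz's RPO [5] does. We ask whether they can do better, and by how much.

The computability closure of Blanqui, Jouannaud and Okada [3] collects terms that are computable, in Tait's sense, as soon as the arguments of a left-hand side are. Blanqui [1, 2] observed that the closure can be fed with the relation that it defines. On first-order terms, the least fixpoint of this process is RPO. On λ-terms, it gives HORCO, whose transitive closure contains the monomorphic HORPO of Jouannaud and Rubio [8]. Later work turned to syntax-directed orderings such as CPO [4].

These results do not say what HORCO does on first-order terms. The closure has a reduction rule that acts as a cut, so a comparison of two first-order terms may pass through λ-terms and through symbols that occur in neither. Adding symbols to a signature is always legitimate in a termination proof. We know of no earlier study of what such detours achieve.

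The answer involves the ordinal diagrams of Takeuti [13], a notation system from proof theory. Dershowitz and Okada [6] related them to path orderings. Okada and Takahashi [10] applied them to rewriting, obtaining stability by context and a restricted stability by substitution.

We prove three results, for accessibility stratified as in [4]. Section 4 explains why a stratification is needed.

- The first-order rules oriented by HORCO in some extension of the signature are exactly those oriented by a sorted ordinal diagram ordering (Theorem 17). This holds for open terms, partial precedences and both statuses.
- For total precedences and lexicographic statuses, and with suitable auxiliary symbols, no well-founded extension stable by context orients more ground first-order rules (Theorem 19).
- The derivational complexities of the finite first-order systems so oriented are cofinal in the provably recursive functions of $\Pi^1_1\text{-CA}_0$. Two sorts suffice to exceed Peano arithmetic (Theorems 20 and 21).

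The main new tool is a notion of computability relative to a set of permitted first-order terms. It turns the correctness proof of the closure into a way of showing that a term is *not* reachable.

## 2 First-order case

Let $\mathcal F$ be a many-sorted first-order signature. Its well-sorted terms are called *algebraic*. Every sort $B$ has a *level* $\ell(B)\in\{0,\dots,k-1\}$, and $\ell(t)$ is the level of the sort of $t$.

The signature comes with a *precedence* $\ge_{\mathcal F}$, a quasi-ordering with well-founded strict part. Each symbol has a *status*, lex or mul. Equivalent symbols have the same status and, if it is lex, the same arity.

For a relation $Q$, we write $\vec t\;Q_{\rm lex}\;\vec u$ if the tuples agree before some position $p$ at which $t_p\,Q\,u_p$. (Comparison from right to left is symmetric.) We write $\vec t\;Q_{\rm mul}\;\vec u$ if the multiset $\vec u$ is obtained from $\vec t$ by removing at least one term and adding terms that are each $Q$-below a removed term.

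**Definition 1 (Sections).** An *$i$-section* of $t$ is a proper subterm $v$ of level $i$ such that all subterms strictly between $t$ and some occurrence of $v$ have level $\ge i$. Let $S_i(t)$ be the set of $i$-sections of $t$, and let $S_{<i}(t)=\bigcup_{j<i}S_j(t)$.

**Definition 2 (Diagram ordering).** The relations $>_0,\dots,>_k$ on algebraic terms are defined inductively in Figure 1. There, $\ge_i$ is the reflexive closure of $>_i$, and $t\gg u$ means that $t$ and $u$ have the same sort and $t>_{\ell(t)}u$. We let
$$s\succ u\quad\text{iff}\quad s\gg u\ \text{ and }\ s>_i w\text{ for all }i<\ell(u)\text{ and }w\in S_i(u).$$

*Figure 1: Comparison at level $i$*

| Rule | Conclusion | Premises |
|---|---|---|
| (sec) | $s>_i u$ | $i<k$, and $v\ge_i u$ for some $v\in S_i(s)$ |
| (lift) | $s>_i u$ | $i<k$, $s>_{i+1}u$, and $s>_i w$ for all $w\in S_i(u)$ |
| (top) | $f\vec t>_k g\vec u$ | $f>_{\mathcal F}g$, or $f\simeq_{\mathcal F}g$ and $\vec t\gg_{{\rm stat}_f}\vec u$ |

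Sections and the rules (sec) and (lift) are Takeuti's [13] (see also [10]), with levels read off the sorts. With one sort and $k=1$, every proper subterm is a section and $\succ$ is RPO. For a finite signature, $\succ$ is decided in polynomial time by tabulating the relations $>_i$ on pairs of subterms.

**Example 1 (Division).** In [1], the rule
$$(\mathsf s\,x)/y\to \mathsf s((x-y)/y)$$
motivates size annotations. RPO cannot orient it, since its unsorted instance $y\mapsto\mathsf s\,x$ is self-embedding.

Give $y$ a sort $\mathsf D$ of level 0 and all other subterms a sort $\mathsf N$ of level 1. Take $/>_{\mathcal F}\mathsf s>_{\mathcal F}-$, and let $l\to r$ be the rule. The only 1-section of $x-y$ is $x$, so $\mathsf s\,x\gg x-y$. Hence $l>_1 x-y$ and $l>_1x$ by (sec). Then $l>_1(x-y)/y$ and $l>_1r$ by (top) and (lift). The only 0-section of $r$ is $y$, and $l>_0y$. Thus $l\succ r$.

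**Lemma 3.**
1. If $w\in S_i(t)$ and $j\le i$, then $S_j(w)\subseteq S_j(t)$.
2. If $t$ is an argument of $s$, $i\le\ell(t)$ and $t>_iw$, then $s>_iw$.
3. If the precedence is a total ordering and all statuses are lex, then each $>_i$ compares any two distinct ground terms.

**Proof.** (1) is immediate.

(2) If $i=\ell(t)$, apply (sec). Otherwise, use induction on the derivation of $t>_iw$ and the inclusion $S_i(t)\subseteq S_i(s)$.

(3) We use induction on the sum of the sizes, then on $k-i$. For $i=k$, compare the head symbols or the first differing arguments. For $i<k$, we may assume that $s>_{i+1}u$. If (lift) does not give $s>_iu$, then some $w\in S_i(u)$ satisfies $w\ge_is$, and $u>_is$ by (sec). ∎

## 3 Preliminaries to the higher-order case

We now consider simply-typed λ-terms with curried symbols, and regard sorts as base types. An *extension* $\mathcal G$ of $\mathcal F$ may add base types, with levels in $\mathbb N$, and symbols of any simple type. Its precedence, still written $\ge_{\mathcal F}$, and its statuses restrict to those of $\mathcal F$ and obey the conventions of Section 2.

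A symbol $f:T_1\Rightarrow\dots\Rightarrow T_n\Rightarrow B$ has an *arity* $a_f\le n$, the number of its arguments that are compared in recursive calls. For $f\in\mathcal F$, we have $a_f=n$. An occurrence in a type is *positive* if it lies to the left of an even number of arrows, and *negative* otherwise.

**Definition 4 (Accessible arguments [4]).** For $f:\vec T\Rightarrow B$, we let $j\in{\rm Acc}(f)$ iff all base types in $T_j$ have level $\le\ell(B)$, and those of level $\ell(B)$ occur only positively.

In this section, we fix $\mathcal G$ and a set $R$ of *rules*, that is, pairs $(f\vec l,r)$ of terms of the same type with ${\rm FV}(r)\subseteq{\rm FV}(\vec l)$. Let $\to_R$ be the closure of $R$ by substitution and context, and let ${\to}={\to_\beta}\cup{\to_R}$. Let $\mathcal A$ be the set of *ground* algebraic terms of $\mathcal F$.

### 3.1 Interpretation of types

A term is *neutral* if it has the form $x\vec v$ or $(\lambda x\,t)u\vec v$. A *candidate* is a set of strongly normalizing terms of one type that is stable by $\to$ and contains every neutral term of that type whose one-step reducts it contains. In particular, it contains the variables of that type.

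The candidates of a type form a complete lattice. If $P$ and $Q$ are candidates, so is $P\Rightarrow Q=\{t\mid \forall v\in P,\ tv\in Q\}$. Arrow types are always interpreted in this way.

**Definition 5 (Relative computability).** Let $V\subseteq\mathcal A$. We define the candidates $[\![B]\!]_V$ by induction on $i=\ell(B)$.

Let $I$ assign a candidate to each base type of level $i$. Together with the lower levels, it gives an interpretation $[\![T]\!]_V^I$ of the types built from levels $\le i$. Let $\Phi_V(I)(B)$ be the set of strongly normalizing $t:B$ such that, whenever $t\to^*t'$:

- if $t'\in\mathcal A$, then $t'\in V$;
- if $t'=g\vec v$ with $g:\vec T\Rightarrow B$ and $j\in{\rm Acc}(g)$, then $v_j\in[\![T_j]\!]_V^I$.

The base types of level $i$ are interpreted by the least fixpoint of $\Phi_V$. A term $t:T$ is *$V$-computable* if $t\in[\![T]\!]_V$.

This fixpoint exists. Indeed, $\Phi_V(I)(B)$ is a candidate because neither clause applies to a neutral $t'$, and $\Phi_V$ is monotone by Definition 4. For $V=\mathcal A$, the first clause is vacuous and we get the usual interpretation.

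### 3.2 Computability properties

**Lemma 6.**
1. A term $g\vec v$ of base type is $V$-computable iff it is not in $\mathcal A\setminus V$ and its accessible arguments and one-step reducts are $V$-computable.
2. If $t\{x\mapsto v\}$ is $V$-computable for every $V$-computable $v$, then $\lambda x\,t$ is $V$-computable.

**Proof.** (1) restates the fixpoint equation. For (2), taking $v=x$ shows that $t$ is strongly normalizing. The term $(\lambda x\,t)v$ is neutral, and its one-step reducts are $V$-computable by induction on the reductions of $t$ and $v$. ∎

We write $V\le_iV'$ if $V$ and $V'$ contain the same terms of level $<i$, and every term of level $i$ in $V$ is in $V'$. Nothing is required above level $i$.

**Lemma 7.** If $V\le_iV'$, then $[\![B]\!]_V=[\![B]\!]_{V'}$ for $\ell(B)<i$, and $[\![B]\!]_V\subseteq[\![B]\!]_{V'}$ for $\ell(B)=i$.

**Proof.** At level $j$, the operator $\Phi_V$ depends only on the lower interpretations and, monotonically, on the terms of level $j$ in $V$. We conclude by induction on $j\le i$. ∎

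### 3.3 Size ordering

**Definition 8 (Size ordering).** On $[\![B]\!]_V$, let $\sqsupset_V$ be the transitive closure of two kinds of steps:

- reduction steps;
- steps from $g\vec a$ to $a_j\vec b:B$, where $j\in{\rm Acc}(g)$ and the terms $\vec b$ are $V$-computable.

On $[\![T\Rightarrow U]\!]_V$, let $t\sqsupset_Vu$ iff $tv\sqsupset_Vuv$ for all $v\in[\![T]\!]_V$.

This relation is transitive, preserves types, and contains $\to^+$ on $V$-computable terms.

**Lemma 9.**
1. $\sqsupset_V$ is well-founded.
2. If $W\le_iV$, $\ell(B)=i$, $t\in[\![B]\!]_W$ and $t\sqsupset_Vu$, then $u\in[\![B]\!]_W$.

**Proof.** Consider a step from $g\vec a$ to $a_j\vec b$ at level $i$, with $a_j:\vec U\Rightarrow B$. The base types in $\vec U$ have level $\le i$, and those of level $i$ occur only negatively in each $U_p$. So the terms $\vec b$ remain computable if the interpretation of level $i$ is made smaller (∗).

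(1) By applying terms to variables, we reduce the claim to base types. Let $J$ be the least fixpoint at level $i$. Let $I(B)$ be the well-founded part of $\sqsupset_V$ on $J(B)$. It is a candidate, since a neutral term admits only reduction steps. It suffices to prove $\Phi_V(I)\subseteq I$.

Let $t\in\Phi_V(I)(B)\subseteq J(B)$. By induction on $\to$, the reducts of $t$ are in $I(B)$. For a step of the second kind, $a_j\in[\![\vec U\Rightarrow B]\!]^I_V$ by definition of $\Phi_V$, and $\vec b\in[\![\vec U]\!]_V^I$ by (∗). Thus $a_j\vec b\in I(B)$. Hence $t\in I(B)$.

(2) It suffices to treat one step. Reduction preserves $[\![B]\!]_W$. In a step of the second kind, $a_j$ is $W$-computable by Lemma 6, and so are the terms $\vec b$ by Lemma 7 and (∗). ∎

## 4 Higher-order case

**Definition 10 (HORCO [1]).** For a term $f\vec l$ and a set of rules $R$, Figure 2 defines the closure ${\rm CC}={\rm CC}_R(f\vec l)$ together with a relation $\rhd$. Let ${\rm CR}(R)$ be the set of rules $(f\vec l,r)$ with $r\in{\rm CC}_R(f\vec l)$. The relation $>_{\rm whorco}$ is the least fixpoint of ${\rm CR}$, and $>_{\rm horco}$ is the rewrite relation that it generates.

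*Figure 2: Computability closure of $f\vec l$*

| Rule | Conclusion | Premises |
|---|---|---|
| (arg) | $l_j\in{\rm CC}$ | |
| (decomp) | $u_j\in{\rm CC}$ | $g\vec u\in{\rm CC}$, $j\in{\rm Acc}(g)$ |
| (prec) | $g\in{\rm CC}$ | $f>_{\mathcal F}g$ |
| (call) | $gu_1\dots u_{a_g}\in{\rm CC}$ | $f\simeq_{\mathcal F}g$, $\vec u\in{\rm CC}$, $(l_1,\dots,l_{a_f})\,({\to^+}\cup{\rhd})_{{\rm stat}_f}\,\vec u$ |
| (red) | $v\in{\rm CC}$ | $u\in{\rm CC}$, $u\to^+v$ |
| (app) | $uv\in{\rm CC}$ | $u,v\in{\rm CC}$ |
| (var) | $x\in{\rm CC}$ | $x\notin{\rm FV}(\vec l)$ |
| (lam) | $\lambda x\,u\in{\rm CC}$ | $u\in{\rm CC}$, $x\notin{\rm FV}(\vec l)$ |
| (▷base) | $g\vec a\rhd a_j\vec b$ | $j\in{\rm Acc}(g)$, $\vec b\in{\rm CC}$, both sides of the same base type |
| (▷lam) | $\lambda x\,a\rhd b$ | $a\rhd bx$, $x\notin{\rm FV}(b)\cup{\rm FV}(\vec l)$ |
| (▷red) | $a\rhd c$ | $a\rhd b$, $b\to^+c$ |
| (▷trans) | $a\rhd c$ | $a\rhd b$, $b\rhd c$ |

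We depart from [1] in two places. First, (call) makes explicit how many arguments are compared. It applies only if $\vec l$ has at least $a_f$ terms.

Second, accessibility in [1] only asks that the output type itself occur positively. That is too liberal, by a variant of Mendler's example [9]. Take $c:(A\Rightarrow A)\Rightarrow B$, $d:B\Rightarrow A$ and $e:A\Rightarrow A\Rightarrow A$. Two uses of (decomp) would accept the rule $e\,(d\,(c\,F))\,x\to Fx$. Then $e\,w\,w\to^+e\,w\,w$ for $w=d\,(c\,(\lambda x\,e\,x\,x))$. Definition 4 excludes this. Since it is more restrictive, every derivation that we construct is also a derivation in the sense of [1].

From now on, $R$ is $>_{\rm whorco}$ and we write ${\rm CC}(s)$ for ${\rm CC}_R(s)$. Extending the signature can only enlarge $R$.

**Example 2 (Division, continued).** Add a least symbol $\Sigma:(\mathsf D\Rightarrow\mathsf N)\Rightarrow\mathsf N$, like the choice operator of the process algebra example of [1]. By (prec), (arg), (var), (app) and (lam), we have $\mathsf s\,x\to\Sigma(\lambda z\,x-z)$. Hence, by (red), (call), (prec) and (app),
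$$(\mathsf s\,x)/y\to\mathsf s\big(\Sigma(\lambda z\,x-z)/y\big).$$
By (▷base) and (call), $(\Sigma F)/y\to(Fy)/y$. So (red) gives $(\mathsf s\,x)/y>_{\rm whorco}\mathsf s((x-y)/y)$, a comparison in which $\Sigma$ does not occur.

We now adapt the correctness proof of [1] to relative computability. Fix $V\subseteq\mathcal A$. A *call* is a pair $(f,\vec t)$, where $\vec t$ consists of $a_f$ many $V$-computable arguments for $f$. It is *bad* if $f\vec t\in\mathcal A\setminus V$.

The call $(g,\vec u)$ is *below* $(f,\vec t)$ if $f>_{\mathcal F}g$, or if $f\simeq_{\mathcal F}g$ and $\vec t\,(\sqsupset_V)_{{\rm stat}_f}\,\vec u$. This relation is transitive and well-founded.

**Lemma 11.** Assume that no call below the call $(f,\vec t)$ is bad.
1. If $(f,\vec t)$ is not bad, then $f\vec t$ is $V$-computable.
2. If $f\vec t$ has base type, then its one-step reducts are $V$-computable.

**Proof.** We omit $V$ and use induction on calls. Thus $g\vec u$ is computable for every call $(g,\vec u)$ below $(f,\vec t)$ (H1).

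Let $\vec v$ be computable terms such that $f\vec t\vec v$ has base type. We show below that every head reduct of $f\vec t\vec v$ is computable. A reduction inside $\vec t$ gives a computable term by (H1), so (2) follows. Item (1) then follows from Lemma 6(1), by induction on the reductions of $\vec v$. Here we use that $f\vec t\vec v\in\mathcal A$ forces $\vec v$ to be empty.

A head step uses a rule $(f\vec l,r)$ with $r\in{\rm CC}(f\vec l)$, where $\vec l\sigma$ is a prefix of $\vec t\vec v$. It suffices to show that $r\sigma$ is computable. Let $\theta$ range over the substitutions that agree with $\sigma$ on ${\rm FV}(\vec l)$ and map all other variables to computable terms. We prove the following for all such $\theta$, by induction on the rules of Figure 2 (H2):

- if $u\in{\rm CC}(f\vec l)$, then $u\theta$ is computable;
- if $a\rhd b$ and $a\theta$ is computable, then $b\theta$ is computable and $a\theta\sqsupset b\theta$.

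The cases are as follows.

- (arg), (var): by the choice of $\theta$.
- (app), (red): by (H2) and the properties of candidates.
- (decomp): by (H2) and Lemma 6(1), after applying $(g\vec u)\theta$ to variables if it is not of base type.
- (prec): every call with head $g$ is below $(f,\vec t)$, so $g$ is computable by (H1).
- (call): by (H2), the terms $\vec u\theta$ are computable and $\vec t\sqsupset_{{\rm stat}_f}\vec u\theta$. Apply (H1).
- (lam): apply (H2) to $\theta[x\mapsto v]$ for every computable $v$, then Lemma 6(2).
- (▷base): the terms $\vec b\theta$ are computable by (H2), so we have a step of Definition 8.
- (▷lam): let $v$ be computable and $\theta'=\theta[x\mapsto v]$. Then $((\lambda x\,a)\theta)v\to a\theta'$, so $a\theta'$ is computable. By (H2), $(b\theta)v$ is computable and $a\theta'\sqsupset(b\theta)v$. Since $v$ is arbitrary, the claim follows.
- (▷red), (▷trans): by (H2), as $\sqsupset$ is transitive and contains reduction. ∎

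For $V=\mathcal A$, no call is bad. Every symbol is then computable, hence so is every term, by the usual induction with Lemma 6(2). Therefore $\to$ is well-founded in every extension.

## 5 Comparison with ordinal diagrams

### 5.1 From diagrams to the closure

In Example 2, the symbol $\Sigma$ lets an argument hand a function over to the term above it. We now provide such symbols systematically.

**Definition 12 (Standard extension).** The extension $\mathcal F^+$ has the same base types as $\mathcal F$ and two families of new symbols.

- *Boxes* $\mathsf{box}:(\vec A\Rightarrow B)\Rightarrow C$, for all sorts with $\ell(A_p)<\ell(C)$ for every $p$, and $\ell(B)\le\ell(C)$. The list $\vec A$ may be empty. Boxes have arity 1 and lie below all other symbols.
- *Copies* $g':\vec U\Rightarrow\vec Y\Rightarrow B$, for every $g:\vec U\Rightarrow B$ in $\mathcal F$ and every list of sorts $\vec Y$. The copy is equivalent to $g$ and has the same arity and status.

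The argument of a box is accessible. The next lemma holds in any extension that has the boxes below the symbols of $\mathcal F$.

**Lemma 13.** Let $s$ and $v$ be non-variable algebraic terms.
1. Let $M\in{\rm CC}(v)$ have type $\vec A\Rightarrow B$, where $\vec A$ and $B$ are sorts with $\ell(A_p)<\ell(v)$ and $\ell(B)\le\ell(v)$. If ${\rm FV}(M)\subseteq{\rm FV}(v)$, then $v\to\mathsf{box}\,M$. If also $v\in{\rm CC}(s)$, then $M\in{\rm CC}(s)$.
2. Every section of $s$ is in ${\rm CC}(s)$.

**Proof.** (1) Use (prec) and (app) for the first claim, then (red) and (decomp).

(2) We use induction on $s$. An $i$-section of $s$ is an argument of $s$, or an $i$-section of an argument of level $\ge i$. Apply (arg), followed in the second case by (1) with $\vec A$ empty. ∎

We work in $\mathcal F^+$. Let $X$ be a finite set of algebraic terms. We say that $s$ *generates $u$ from $X$* if $M\vec w\to_\beta^*u$ for some terms $\vec w$ in $X$ and some $M\in{\rm CC}(s)$ with ${\rm FV}(M)\subseteq{\rm FV}(s)$.

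By (var), (app) and (lam), generation composes: if $s$ generates $u$ from $X\cup Y$, and generates each member of $Y$ from $X$, then it generates $u$ from $X$.

**Lemma 14.** If $s>_iu$ and $\ell(u)\le i$, then $s$ generates $u$ from $S_{<i}(u)$.

**Proof.** By induction on the derivation.

(sec) The section $v$ is in ${\rm CC}(s)$ by Lemma 13(2). If $v=u$, take $M=u$. Otherwise, $v$ generates $u$ from $S_{<i}(u)$ through some $M$. Since $\ell(v)=i$, Lemma 13(1) gives $M\in{\rm CC}(s)$.

(lift) The term $s$ generates $u$ from $S_{<i}(u)\cup S_i(u)$. It generates each $w\in S_i(u)$ from $S_{<i}(w)\subseteq S_{<i}(u)$. We compose.

(top) Let $s=f\vec t$ and $u=g\vec u$. Let $\vec w$ enumerate $S_{<k}(u)$, which contains the terms $\vec u$. If $f>_{\mathcal F}g$, take $M=g$.

Otherwise, $f\simeq_{\mathcal F}g$ and $\vec t\gg_{{\rm stat}_f}\vec u$. Choose two lists $\vec y$ and $\vec z$ of fresh variables with the sorts $\vec Y$ of $\vec w$. We define terms $a_j$ and $b_j$ according to the role of $u_j$ in the status comparison.

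- *$u_j$ is kept from $\vec t$.* Let $a_j=b_j=u_j$.
- *$u_j$ comes after the decisive position of a lexicographic comparison.* Let $a_j=b_j$ be the variable of $\vec y$ that corresponds to $u_j$.
- *$u_j$ is dominated, say $t_p\gg u_j$.* By induction hypothesis, $t_p$ generates $u_j$ through some $M_j$ and some terms $\vec w_j$ in $S_{<\ell(u_j)}(u_j)\subseteq S_{<k}(u)$. Let $a_j=\mathsf{box}\,M_j$ and $b_j=M_j\vec z_j$, where $\vec z_j$ lists the variables of $\vec z$ corresponding to $\vec w_j$. By Lemma 13(1), $t_p\to a_j$.

If no $u_j$ is dominated, then $\vec u$ is a proper sub-multiset of $\vec t$. By (call), we can take $M=u$.

Otherwise, let $g'$ be the copy of $g$ for $\vec Y$. The terms $\vec a$ are in ${\rm CC}(s)$ by (arg), (var) and (red), and $\vec t\,(\to^+)_{{\rm stat}_f}\,\vec a$. So $g'\vec a\in{\rm CC}(s)$ by (call).

Now consider the closure of $g'\vec a$. It contains the terms $\vec b$ by (arg), (decomp), (var) and (app). At each dominated position, $a_j\rhd b_j$ by (▷base), and elsewhere $a_j=b_j$. So (call) and (lam) give $g'\vec a\to\lambda\vec z\,g\vec b$.

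By (red), (var), (app) and (lam), the term
$$M=\lambda\vec y\,\big((\lambda\vec z\,g\vec b)\,\vec y\big)$$
is in ${\rm CC}(s)$. Its free variables are among those of $s$, and $M\vec w\to_\beta^*g\vec u$. ∎

### 5.2 From the closure to diagrams

We now fix an arbitrary extension that has the boxes below the symbols of $\mathcal F$. We use Lemma 11 to confine the algebraic reducts of a term to a set described by Figure 1.

Let $s\in\mathcal A$ and $n\le k$. A set $V\subseteq\mathcal A$ is *$(s,n)$-closed* if, for all $i\le n$ and all $w\in\mathcal A$ with $\ell(w)\le i$,
$$s>_iw\ \text{ and }\ S_{<i}(w)\subseteq V\quad\text{imply}\quad w\in V.$$

**Lemma 15.** Let $V$ be $(t,n)$-closed, with $n<k$. There is a $(t,k)$-closed set $W\le_nV$ such that every $w\in W$ of level $i\ge n$ satisfies $t>_iw$ and $S_{<i}(w)\subseteq W$.

**Proof.** Let $W$ agree with $V$ below level $n$. For $i=n,\dots,k-1$ in turn, put a term $w$ of level $i$ in $W$ iff $t>_iw$ and $S_{<i}(w)\subseteq W$. Since $V$ is $(t,n)$-closed, $W\le_nV$.

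Assume that $t>_iw$, $\ell(w)\le i$ and $S_{<i}(w)\subseteq W$. We prove $w\in W$ by induction on $i$.

- If $\ell(w)=i\ge n$, this is the definition of $W$.
- If $i\le n$ and $\ell(w)<n$, then $w\in V$ by closedness, so $w\in W$.
- Otherwise, $i>n$ and $\ell(w)<i$. The members of $S_{i-1}(w)$ are in $W$ and have level $i-1\ge n$, so they are below $t$ for $>_{i-1}$. By (lift), $t>_{i-1}w$, and the induction hypothesis applies. ∎

**Lemma 16.** If $V$ is $(s,k)$-closed, then the arguments and the one-step reducts of $s$ are $V$-computable.

**Proof.** We use induction on $s=f\vec t$, for all $V$. First note that $S_i(s)\subseteq V$ for every $i$. This follows by induction on $i$ from (sec) and Lemma 3(1).

Let $t$ be an argument of $s$, and let $m=\ell(t)$. Then $t\in V$, and $V$ is $(t,m)$-closed by Lemma 3(2). Let $W$ be given by Lemma 15, and let $W'=W\cup\{t\}$. We have
$$W\le_mW'\le_mV.$$
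By induction hypothesis, the arguments and one-step reducts of $t$ are $W$-computable. The reducts and the accessible arguments have level $\le m$, so they are $W'$-computable by Lemma 7. By Lemma 6(1), $t$ is $W'$-computable. Hence it is $V$-computable, which proves the claim on arguments.

Assume moreover that $t\sqsupset_Vw$ with $w\in\mathcal A$. By Lemma 9(2), $w$ is $W'$-computable, so $w\in W'$. By Lemma 9(1), $w\ne t$. Thus $w\in W$ and $t>_mw$. We have shown:

(∗) for every argument $t$ of $s$ and every $w\in\mathcal A$, if $t\sqsupset_Vw$ then $t\gg w$.

By Lemma 11(2), it remains to check that no call $(g,\vec u)$ below $(f,\vec t)$ is bad. Assume that $g\vec u\in\mathcal A$. By (∗) and (top), $s>_kg\vec u$.

A section $w$ of $g\vec u$ is either some $u_j$, or a section of some $u_j$ with $\ell(w)\le\ell(u_j)$. In the second case, $u_j\to\mathsf{box}\,w$ by Lemma 13. Since $u_j$ is $V$-computable, so is $w$ in both cases, and therefore $w\in V$. As $V$ is $(s,k)$-closed, $g\vec u\in V$. ∎

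**Theorem 17.** For algebraic terms $s$ and $u$ of $\mathcal F$, the following are equivalent:

(a) $s\succ u$;

(b) $s>_{\rm whorco}u$ in $\mathcal F^+$;

(c) $s\;({\to_\beta}\cup{>_{\rm horco}})^+\;u$ in some extension of $\mathcal F$.

**Proof.** (a)⇒(b). By Lemma 14, $s$ generates $u$ from $S_{<\ell(u)}(u)$. For $i<\ell(u)$, it generates each $w\in S_i(u)$ from $S_{<i}(u)$. By composition, it generates $u$ from the empty set. Hence ${\rm FV}(u)\subseteq{\rm FV}(s)$ and, by (red), $u\in{\rm CC}(s)$.

(b)⇒(c) is immediate.

(c)⇒(a). Replace the variables of $s$ and $u$ by distinct new constants, added to $\mathcal F$ and incomparable with all other symbols. This preserves (c). It does not affect (a), since such a constant, like a variable, has no sections and occurs on neither side of $>_k$. So we may assume that $s,u\in\mathcal A$. We may also add new boxes below all symbols of the extension.

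Apply Lemma 15 with $V=\mathcal A$, $t=s$ and $n=0$, and let $W$ be the resulting set. By Lemma 16, $u$ is $W$-computable, so $u\in W$. Thus $s\gg u$ and $S_{<\ell(u)}(u)\subseteq W$. Every $w\in W$ satisfies $s>_{\ell(w)}w$, so $s\succ u$. ∎

In particular, auxiliary base types, symbols of order above two and non-strictly positive types orient no first-order rule beyond those oriented in $\mathcal F^+$.

**Corollary 18.** The relation $\succ$ is transitive, well-founded, and stable by substitution and context. If $\mathcal F$ has one sort, then in every extension, HORCO orients only those algebraic rules that RPO orients.

**Proof.** By Theorem 17, $\succ$ is the restriction to algebraic terms of the relation $\to^+$ of $\mathcal F^+$, which has these properties. With one sort, $\succ$ is RPO, since levels that carry no sort have no effect in Figure 1. ∎

### 5.3 Maximality

One may hope to gain more first-order rules by adding operations to the closure. On ground terms, with a total precedence and lexicographic statuses, this is impossible.

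Let $\mathcal F_p$ be $\mathcal F$ with a new symbol $p_{B,A}:B\Rightarrow B\Rightarrow A$ for all sorts $B$ and $A$. These symbols have status lex and are well-ordered below those of $\mathcal F$.

**Theorem 19.** Assume that the precedence of $\mathcal F$ is a total ordering and all statuses are lex. Let $\leadsto$ be any well-founded relation, stable by context, that contains the HORCO of $(\mathcal F_p)^+$. For ground algebraic terms $s$ and $u$ of $\mathcal F$ of the same sort, $s\leadsto u$ iff $s\succ u$.

**Proof.** By Theorem 17, $\leadsto$ contains the ordering $\succ$ of $\mathcal F_p$. This gives one direction.

For the other, we first prove that $a\leadsto^+b$ implies $a\gg b$, for ground algebraic terms $a,b$ of $\mathcal F_p$ of the same sort $C$ (∗). We have $a\ne b$. If $a\gg b$ fails, then $b\gg a$ by Lemma 3(3). Hence $p\,b\,a>_kp\,a\,a$ for $p=p_{C,C}$. Every section of $p\,a\,a$ is a section of $p\,b\,a$, so (sec) and (lift) give $p\,b\,a\succ p\,a\,a$. This yields the cycle $p\,a\,a\leadsto^+p\,b\,a\leadsto p\,a\,a$, a contradiction.

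Now let $s\leadsto u$, both of sort $B$ and level $m$. By (∗), $s\gg u$. Let $i<m$, let $w\in S_i(u)$ have sort $A$, and let $a=p_{B,A}\,s\,s$. By (sec) and Lemma 3(1),
$$a\leadsto^+p_{B,A}\,u\,u\succ w.$$
So $a>_iw$ by (∗). We must deduce that $s>_iw$.

Let $v$ be an algebraic term of $\mathcal F$. For $j>m$, the comparison $a>_jv$ is impossible, since $a$ has no sections above level $m$ and its head is below $\mathcal F$. For $j\le m$ and $\ell(v)<m$, we prove that $a>_jv$ implies $s>_jv$, by induction on the derivation.

- (sec) The section used is in $S_j(s)$, or it is $s$ itself. In the second case, $s\ne v$ because their levels differ. In both cases, $s>_jv$.
- (lift) Necessarily $j<m$. The induction hypothesis applies to all premises, and (lift) concludes. ∎

The proof uses only algebraic terms. It therefore applies equally when $\leadsto$ is defined on a calculus with polymorphic or dependent types.

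## 6 Comparison with RPO

We say that a many-sorted first-order system is *HORCO-orientable* if, for some levels, precedence and statuses, all its rules satisfy the conditions of Theorem 17. In the examples below, algebraic terms stand for functions, as in Reynolds' defunctionalization [11], and boxes recover these functions.

**Example 3 (Gödel's T with combinators).** Take a finite set of simple types over the natural numbers, closed under subexpressions. Introduce a sort $[T]$ for each of them, with the order of $T$ as its level. Introduce application symbols $\cdot:[T\Rightarrow U]\Rightarrow[T]\Rightarrow[U]$. Consider all well-sorted versions of
$$\begin{array}{ll}
\mathsf K\cdot x\cdot y\to x & \mathsf S\cdot x\cdot y\cdot z\to x\cdot z\cdot(y\cdot z)\\
\mathsf{Succ}\cdot n\to\mathsf s\,n & \mathsf{Rec}\cdot n\cdot u\cdot v\to\mathsf{rec}\,n\,u\,v\\
\mathsf{rec}\,0\,u\,v\to u\qquad & \mathsf{rec}\,(\mathsf s\,n)\,u\,v\to v\cdot n\cdot(\mathsf{rec}\,n\,u\,v).
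\end{array}$$
Put the four combinators above $\mathsf{rec}$, and $\mathsf{rec}$ above the other symbols. The rules for $\mathsf{rec}$ follow by (arg), (decomp), (call), (prec) and (app).

By the definition of order, there is a box of type $([T]\Rightarrow[U])\Rightarrow[T\Rightarrow U]$, and $(\mathsf{box}\,F)\cdot x\to Fx$. Moreover,
$$\mathsf S\to\mathsf{box}\,(\lambda x\,\mathsf{box}\,(\lambda y\,\mathsf{box}\,(\lambda z\;x\cdot z\cdot(y\cdot z)))),$$
and similarly for the other combinators. So all rules satisfy (c). By Theorem 17, they are oriented by the purely first-order ordering $\succ$.

For a finite terminating system $E$ over a finite signature, let ${\rm dc}_E(n)$ be the greatest length of a derivation from a well-sorted term of size at most $n$. This function has a primitive recursive bound for the multiset path ordering [7], and a multiply recursive bound for the lexicographic path ordering [15].

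For HORCO, we use Wainer's tree ordinals [14, 12]. The class $\Omega_j$ is generated by $0$, by $\alpha\mapsto\alpha+1$, and by formal limits $\sup_{\xi\in\Omega_i}\alpha_\xi$ for $i<j$. Thus $\mathbb N=\Omega_0\subseteq\Omega_1\subseteq\cdots$. Let $\omega_j=\sup_{\xi\in\Omega_j}\xi\in\Omega_{j+1}$. Define $\varphi_j:\Omega_{j+1}\times\Omega_j\to\Omega_j$ by
$$\begin{array}{rcl}
\varphi_j(0,\beta)&=&\beta+1,\\
\varphi_j(\alpha+1,\beta)&=&\varphi_j(\alpha,\varphi_j(\alpha,\beta)),\\
\varphi_j(\sup_{\xi\in\Omega_i}\alpha_\xi,\beta)&=&\sup_{\xi\in\Omega_i}\varphi_j(\alpha_\xi,\beta)\quad(i<j),\\
\varphi_j(\sup_{\xi\in\Omega_j}\alpha_\xi,\beta)&=&\varphi_j(\alpha_\beta,\beta).
\end{array}$$
The functions $B_\alpha(n)=\varphi_0(\alpha,n)$ form a fast-growing hierarchy. We rely on two classical bounding theorems [12, Chapters 4 and 5].

- **(W1)** Every provably recursive function of Peano arithmetic is eventually dominated by $B_{\varepsilon_0}$. Here $\varepsilon_0$ is the limit of the finite towers of $\omega$, with the usual fundamental sequences.
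- **(W2)** Every provably recursive function of $\Pi^1_1\text{-CA}_0$ is eventually dominated by $B_\alpha$ for some $\alpha\in\Omega_1$ built from $0$ and the $\omega_j$ by successor and the functions $\varphi_j$.

**Theorem 20.**
1. For every provably recursive function $h$ of $\Pi^1_1\text{-CA}_0$, there is a finite HORCO-orientable first-order system $E$ such that ${\rm dc}_E$ eventually dominates $h$.
2. There is a finite HORCO-orientable first-order system $E$ with two sorts such that ${\rm dc}_E$ eventually dominates every provably recursive function of Peano arithmetic.

**Proof.** (1) For $q\ge1$, the system $E_q$ has sorts $O_0,\dots,O_q$, with $\ell(O_j)=j$. Its symbols are:

- $0:O_j$ and $\mathsf s:O_j\Rightarrow O_j$;
- $\mathsf{lim}_i,\mathsf m_i:O_j\Rightarrow O_j$ and $@_i:O_j\Rightarrow O_i\Rightarrow O_j$, for $i<j$;
- $\mathsf f_j:O_{j+1}\Rightarrow O_j\Rightarrow O_j$, $\mathsf e_j:O_j\Rightarrow O_{j+1}$ and $\mathsf{id}_j:O_{j+1}$, for $j<q$.

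In the first two items, there is one symbol for each $j\le q$, and we leave this index implicit. The rules, for $j<q$ and, where $i$ occurs, $i<j$, are
$$\begin{array}{l|l}
\mathsf f_j\,0\,y\to\mathsf s\,y & \mathsf f_j\,(\mathsf{lim}_j\,x)\,y\to\mathsf f_j\,(x\,@_j\,y)\,y\\
\mathsf f_j\,(\mathsf s\,x)\,y\to\mathsf f_j\,x\,(\mathsf f_j\,x\,y) & (\mathsf f_j\,(\mathsf m_i\,x)\,y)\,@_i\,z\to\mathsf f_j\,(x\,@_i\,z)\,y\\
\mathsf f_j\,(\mathsf{lim}_i\,x)\,y\to\mathsf{lim}_i\,(\mathsf f_j\,(\mathsf m_i\,x)\,y) & (\mathsf e_j\,(\mathsf m_i\,x))\,@_i\,z\to\mathsf e_j\,(x\,@_i\,z)\\
\mathsf e_j\,0\to0 & \mathsf{id}_j\,@_j\,z\to\mathsf e_j\,z\\
\mathsf e_j\,(\mathsf s\,x)\to\mathsf s\,(\mathsf e_j\,x) & \\
\mathsf e_j\,(\mathsf{lim}_i\,x)\to\mathsf{lim}_i\,(\mathsf e_j\,(\mathsf m_i\,x)) &
\end{array}$$

*Orientation.* Take all statuses lex, and order the families of symbols by $\mathsf{id}>\mathsf f>\mathsf e>\mathsf s>\mathsf{lim}>\mathsf m>@>0$. Since $\mathsf s\,x\to x$ and $\mathsf{lim}_i\,x\to\mathsf m_i\,x$ in HORCO, the left column follows by (arg), (red), (call), (prec) and (app).

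For the right column, the standard extension has the following HORCO steps:
$$\begin{array}{l}
\mathsf{lim}_j\,x\to\mathsf{box}\,(\lambda z\,x\,@_j\,z),\qquad \mathsf m_i\,x\to\mathsf{box}\,(\lambda z\,x\,@_i\,z),\qquad \mathsf{id}_j\to\mathsf{box}\,\mathsf e_j,\\
(\mathsf{box}\,F)\,@\,z\to Fz,\qquad \mathsf f_j\,(\mathsf{box}\,F)\,y\to\mathsf f_j\,(Fy)\,y,\\
\mathsf f_j\,(\mathsf{box}\,F)\,y\to\mathsf{box}\,(\lambda z\,\mathsf f_j\,(Fz)\,y),\qquad \mathsf e_j\,(\mathsf{box}\,F)\to\mathsf{box}\,(\lambda z\,\mathsf e_j\,(Fz)).
\end{array}$$
The last three use (▷base) and (call). In the last two, $z$ has sort $O_i$ with $i<j$, so the required boxes exist. Each rule of the right column is a sequence of these steps and β-steps. Hence $E_q$ is HORCO-orientable.

*Simulation.* By induction on $j$, then on $\alpha\in\Omega_j$, we define when a ground term $a:O_j$ *represents* $\alpha$.

- It represents $0$ if $a\to_{E_q}^*0$.
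- It represents $\gamma+1$ if $a\to^*_{E_q}\mathsf s\,a'$ for some $a'$ that represents $\gamma$.
- It represents $\sup_{\xi\in\Omega_i}\alpha_\xi$ if $a\to^*_{E_q}\mathsf{lim}_i\,a'$ for some $a'$ such that $a'\,@_i\,c$ represents $\alpha_\xi$ whenever $c$ represents $\xi$.

A term that rewrites to a representative is itself a representative.

If $a$ and $b$ represent $\alpha$ and $\beta$, then $\mathsf f_j\,a\,b$ represents $\varphi_j(\alpha,\beta)$. We prove this by induction on $\alpha$. For zero, successors and limits over $\Omega_j$, the rule for $\mathsf f_j$ is the defining equation of $\varphi_j$. For a limit over $\Omega_i$ with $i<j$, the term rewrites to $\mathsf{lim}_i\,(\mathsf f_j\,(\mathsf m_i\,a')\,b)$. Then $(\mathsf f_j\,(\mathsf m_i\,a')\,b)\,@_i\,c$ rewrites to $\mathsf f_j\,(a'\,@_i\,c)\,b$, to which the induction hypothesis applies.

In the same way, $\mathsf e_j\,a$ represents $\alpha$ whenever $a$ does. Hence $\mathsf{lim}_j\,\mathsf{id}_j$ represents $\omega_j$. So every $\alpha$ as in (W2) has a representative $a:O_1$ in some $E_q$, and
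$$\mathsf f_0\,a\,(\mathsf s^n0)\ \to_{E_q}^*\ \mathsf s^{B_\alpha(n)}0.$$

*Counting.* Every right-hand side has at most three symbols and at most two occurrences of each variable. So one step multiplies the size of a term by at most 5. If the initial term has size $n+c$, then
$${\rm dc}_{E_q}(n+c)\ \ge\ \log_5\frac{B_\alpha(n)}{n+c}.$$
We may assume that $h$ is increasing. It then suffices to apply (W2) to $n\mapsto2n\cdot5^{h(2n)+1}$.

(2) We add to $E_1$ the symbols $\mathsf w:O_1\Rightarrow O_1\Rightarrow O_1$, $\mathsf d:O_1\Rightarrow O_1$, $\mathsf{it}:O_1\Rightarrow O_0\Rightarrow O_1$, $\mathsf{tw}:O_0\Rightarrow O_1$ and $\mathsf{eps}:O_1$. Omitting the index 0, the new rules are
$$\begin{array}{l|l}
\mathsf w\,0\,y\to\mathsf s\,y & (\mathsf w\,(\mathsf d\,x)\,y)\,@\,z\to\mathsf w\,(\mathsf{it}\,x\,z)\,y\\
\mathsf w\,(\mathsf s\,x)\,y\to\mathsf{lim}\,(\mathsf w\,(\mathsf d\,x)\,y) & (\mathsf w\,(\mathsf m\,x)\,y)\,@\,z\to\mathsf w\,(x\,@\,z)\,y\\
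\mathsf w\,(\mathsf{lim}\,x)\,y\to\mathsf{lim}\,(\mathsf w\,(\mathsf m\,x)\,y) & \mathsf{eps}\,@\,z\to\mathsf{tw}\,z\\
\mathsf w\,(\mathsf{it}\,x\,0)\,y\to y & \\
\mathsf w\,(\mathsf{it}\,x\,(\mathsf s\,z))\,y\to\mathsf w\,x\,(\mathsf w\,(\mathsf{it}\,x\,z)\,y) & \\
\mathsf{tw}\,0\to0 & \\
\mathsf{tw}\,(\mathsf s\,z)\to\mathsf w\,(\mathsf{tw}\,z)\,0 &
\end{array}$$
Extend the precedence by $\mathsf{eps}>\mathsf{tw}>\mathsf w>\mathsf s>\mathsf d>\mathsf{it}$. Both columns are oriented as before. The left one also uses $\mathsf s\,x\to\mathsf d\,x$, $\mathsf{it}\,x\,z\to x$ and $\mathsf{it}\,x\,(\mathsf s\,z)\to\mathsf{it}\,x\,z$. The right one also uses $\mathsf d\,x\to\mathsf{box}\,(\mathsf{it}\,x)$ and $\mathsf{eps}\to\mathsf{box}\,\mathsf{tw}$.

Define representation with the enlarged system. If $a$ and $b$ represent $\alpha$ and $\beta$, then $\mathsf w\,a\,b$ represents $\beta+\omega^\alpha$, by induction on $\alpha$. The only new case is $\alpha=\gamma+1$, with $a'$ representing $\gamma$. There, an induction on $n$ shows that $\mathsf w\,(\mathsf{it}\,a'\,(\mathsf s^n0))\,b$ represents $\beta+\omega^\gamma\cdot n$.

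Hence $\mathsf{lim}\,\mathsf{eps}$ represents $\varepsilon_0$. We conclude by (W1) and the same counting. ∎

The first lower bound is sharp.

**Theorem 21.** If $E$ is a finite HORCO-orientable first-order system over a finite signature, then ${\rm dc}_E$ is provably recursive in $\Pi^1_1\text{-CA}_0$.

**Proof.** By Theorem 17 and Corollary 18, every $E$-step is in $\succ$. Since $\succ$ is decidable in polynomial time, this is a true $\Pi^0_1$ sentence. As Kreisel observed, adding such a sentence to a theory does not change its provably recursive functions. By König's lemma, it therefore suffices to prove in $\Pi^1_1\text{-CA}_0$ that every $>_i$ is well-founded, for the fixed $k$. We use the classical accessibility argument for ordinal diagrams [13].

Let $D_0$ be the set of algebraic terms. Let $W_i$ be the well-founded part of $>_i$ restricted to $D_i$, and let
$$D_{i+1}=\{t\in D_i\mid S_i(t)\subseteq W_i\}.$$
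These sets exist by $k+1$ uses of $\Pi^1_1$ comprehension. By Lemma 3(1), $t\in D_i$ implies $S_i(t)\subseteq D_i$. We prove $D_i=W_i$ for $i=k,\dots,0$.

Every argument $v$ of a term in $D_k$ lies in $W_{\ell(v)}$, and $\gg$ is well-founded on such terms. So $>_k$ is well-founded on $D_k$.

Assume that $D_{i+1}=W_{i+1}$. We prove that every $s\in D_{i+1}$ is in $W_i$, by induction on $>_{i+1}$ (H1). For this, we prove that every $u\in D_i$ with $s>_iu$ is in $W_i$, by induction on the size of $u$ (H2).

- (sec) We have $v\ge_iu$ for some $v\in S_i(s)\subseteq W_i$.
- (lift) By (H2), $S_i(u)\subseteq W_i$. So $u\in D_{i+1}$, and (H1) applies.

Thus $D_{i+1}\subseteq W_i$. By structural induction, every $t\in D_i$ has its $i$-sections in $W_i$, so it lies in $D_{i+1}$. Hence $D_i=D_{i+1}=W_i$. In the end, all these sets equal $D_0$. ∎

## 7 Conclusion

The first-order fixpoint of the computability closure is RPO, but the first-order part of its higher-order fixpoint is larger. With stratified accessibility and auxiliary symbols, it is exactly a sorted ordering of ordinal diagrams. Takeuti's sections correspond to the subterms that can be passed upwards through accessible arguments. His rule (lift) corresponds to the composition of functions inside the closure.

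This gives a syntax-directed description of the first-order part of HORCO, a maximality theorem on ground terms, and sharp bounds on well-sorted derivation lengths. We have not determined the exact bound for each fixed number of levels. We also leave open maximality for multiset statuses, where terms would have to be compared up to permutation of arguments.
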